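\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{A Short Proof of the Capacity of\\ Secure Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Group Testing} (GT), one finds $K$ defective items among $N$ by testing pools of items. In \emph{Secure Adaptive GT}, each noiseless outcome leaks to an eavesdropper independently with probability $\delta<1$, and the lab has a private link of rate $R_f$ to the mixer who prepares the pools. Cohen, Cohen and Gurewitz showed that, for bounded $K$, reliability and weak secrecy take asymptotically $K\log N/\min\{1,1-\delta+R_f\}$ tests.

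We give a short, self-contained proof of both directions of this theorem. The mixer uses one random seed to choose an entire testing matrix from a list of independent matrices. Reliability then follows from a union bound, and secrecy from the probability that two seeds give the eavesdropper the same view. No secret sharing, maximum likelihood analysis or multiple access coding theorem is needed. The converse consists of two chains of entropy inequalities. The same proof gives strong secrecy and covers $K=N^{o(1)}$.
\end{abstract}

\section{Introduction}
\emph{Group Testing} (GT) goes back to Dorfman's proposal to screen blood samples in pools \cite{dorfman}. A pool is positive exactly when it contains a defective item. If a bounded number $K$ of the $N$ items are defective, then about $K\log N$ tests identify them with high probability, even when all pools are fixed in advance \cite{malyutov,sebo}.

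The outcomes are sensitive, since a single negative pool clears all of its members. \emph{Secure GT} \cite{sgt} therefore asks that an eavesdropper, Eve, who sees each outcome with probability $\delta$, learn almost nothing about the defective set. For bounded $K$, this multiplies the number of tests by $1/(1-\delta)$. In \emph{Secure Adaptive Group Testing} (SAGT), the lab may also send the mixer $R_f$ private bits per test. The main theorem of Cohen, Cohen and Gurewitz \cite[Theorems 1 and 2]{sagt} states that the factor then becomes $1/\rho$, where
\[
 \rho\triangleq\min\{1,\,1-\delta+R_f\}.
\]

Their scheme randomizes each item separately. Every item has a bin of possible rows, divided into sub-bins. Since the mixer does not know which items are defective, it uses an MDS code to expand the feedback into $N$ keys, any $K$ of which are independent. Reliability rests on the maximum likelihood analysis of \cite{sgt}. Secrecy rests on a second decoding argument from \cite{sgt}, for a multiple access channel from the defective items to Eve. The converse iterates a recursive lemma for wiretap channels with feedback \cite{afjk}.

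\subsection*{Main Contribution}
We prove the theorem without any of these ingredients. The one change in the scheme is that \emph{a single seed selects the whole testing matrix}. Part of the seed is private to the mixer, and the rest is the feedback, used exactly as received.

The candidate matrices are drawn independently, with a density that makes each outcome a fair bit. Hence, whichever set is defective, different seeds give independent uniform outcome vectors. The entire seed thus protects every possible defective set, and no key has to be divided among items. This independence fails when items choose rows separately, because two choices may share some of the $K$ relevant rows. Once it holds, reliability and secrecy both reduce to the probability that two outcome vectors coincide.

Apart from basic properties of entropy, we use only the inequalities of Jensen, Fano and Hoeffding. The proof also gives more than is stated in \cite{sagt}: the leakage tends to zero without normalization, and $K$ may grow as $N^{o(1)}$. The price is a larger public codebook. We do not treat the separate models with several curious labs that are also discussed in \cite{sagt}.

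Section~\ref{sec:model} defines the model, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:results} states the results. The direct part is proved in Section~\ref{sec:direct} and the converse in Section~\ref{sec:converse}. Section~\ref{sec:paced} is a supplement on feedback that arrives one bit at a time, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:model}
We use the model of \cite{sagt}. Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. The parameters $0\le\delta<1$ and $0\le R_f\le1$ are fixed, so $0<\rho\le1$. The defective set $W$ is uniform over the $K$-subsets of $[N]$, where $K\ge1$ is known.

There are $T$ tests. Before test $t$, the lab sends the mixer a symbol $F_t$ from a fixed alphabet $\mathcal F_t$. It computes this symbol from the earlier outcomes $Y^{t-1}$, the earlier symbols $F^{t-1}$ and fresh randomness. The alphabets obey the rate constraint
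\begin{equation}\label{eq:rate}
 \sum_{t=1}^T\log|\mathcal F_t|\le R_fT .
\end{equation}
From $F^t$ and its own private randomness, the mixer chooses column $t$ of the testing matrix $\mathbf X\in\{0,1\}^{N\times T}$. The lab then observes
\[
 Y_t=\bigvee_{j\in W}X_{j,t}.
\]
After the last test, it outputs an estimate $\hat W(Y^T,F^T)$. We write $P_e=P(\hat W\ne W)$.

Let $\cE\subseteq[T]$ contain each test with probability $\delta$, independently of the other tests and of everything else. Eve observes $Z_t=Y_t$ for $t\in\cE$, and an erasure otherwise. Thus $Z^T$ is equivalent to $(\cE,Y_\cE)$, where $Y_E=(Y_t)_{t\in E}$. The rules of the lab and the mixer form an \emph{SAGT algorithm}. Eve knows these rules, including any codebook.

\begin{definition}
Consider a sequence of SAGT algorithms with $N,T\to\infty$. It is \emph{reliable} if $P_e\to0$. It is \emph{weakly secure} if $I(W;Z^T)/T\to0$, and \emph{strongly secure} if $I(W;Z^T)\to0$.
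\end{definition}

\subsubsection*{Batch Processing}
The direct part in \cite{sagt} is implemented on $B$ batches of $N$ items each, with independent defective sets. The feedback sent during one batch is used only in the next. The first batch has no feedback to use and is allowed more tests. Reliability and secrecy then refer to all $B$ defective sets jointly. We cover this setting as well.

\section{Related Work}\label{sec:related}
The view of GT as channel coding is developed in \cite{malyutov,atia}, and in \cite{aldridge,bja} for adaptive tests. Seb\H{o} \cite{sebo} obtained the bound $K\log N$ for fixed $K$ more directly. He took a Bernoulli matrix of density $1-2^{-1/K}$ and bounded the probability that two sets have equal outcomes. Aldridge, Baldassini and Gunderson \cite[Lemmas 8 and 9]{abg} carried this out for growing $K$. We use the same density, and the case $m'=m$ of Lemma~\ref{lem:rel} is their calculation.

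Hiding a message by a random choice among codewords is due to Wyner \cite{wyner}. Ardestanizadeh, Franceschetti, Javidi and Kim \cite{afjk} showed that, on a physically degraded wiretap channel, it is optimal to spend a secure feedback link on fresh random bits. Such coding theorems do not apply directly to GT, since the mixer does not know the message $W$. We prove secrecy by making Eve's view nearly uniform, as in the resolvability approach to wiretap channels \cite{hayashi}. The calculation in Lemma~\ref{lem:leak} is the collision argument for privacy amplification of Bennett, Brassard, Cr\'epeau and Maurer \cite{bbcm}, a form of the Leftover Hash Lemma.

The closest works are \cite{sgt}, which treats $R_f=0$ and also considers strong secrecy, and \cite{sagt}, which contains the only earlier proof of the SAGT theorem that we know. From \cite{sagt} we keep the use of the feedback as a key, the division of the randomness between mixer and lab, and the batch schedule. Our contribution is the choice of codebook, which makes the two classical calculations above sufficient. Our converse follows Shannon's bound on the length of a key \cite{shannon}, with the erased outcomes counted as additional key bits.

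\section{Main Results}\label{sec:results}

\subsection{Direct (Sufficiency)}
\begin{theorem}\label{thm:direct}
Fix $0\le\delta<1$, $0\le R_f\le1$ and $\varepsilon>0$. Let $N\to\infty$ with $K=O(1)$ or, more generally, $K=o(N^\varepsilon)$. If
\begin{equation}\label{eq:T}
 T\ge\frac{1+\varepsilon}{\min\{1,1-\delta+R_f\}}\,K\log N,
\end{equation}
then there is a reliable and strongly secure sequence of SAGT algorithms.

The same holds under batch processing for any fixed $B$, when batches $2,\dots,B$ have $T$ tests each and the first has $T_1\ge T$ tests, with $T_1$ satisfying \eqref{eq:T} for $R_f=0$.
\end{theorem}
Strong secrecy implies weak secrecy, so this contains \cite[Theorem 1]{sagt}.

\subsection{Converse (Necessity)}
\begin{theorem}\label{thm:converse}
For all $N$, $K$ and $T$, every SAGT algorithm satisfies
\begin{equation}\label{eq:conv}
 (1-P_e)\log\binom NK\le\rho T+I(W;Z^T)+1 .
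\end{equation}
Hence every reliable and weakly secure sequence has
\[
 T\ge\frac{1-o(1)}{\min\{1,1-\delta+R_f\}}\log\binom NK .
\]
\end{theorem}
This is \cite[Theorem 2]{sagt}, where the vanishing terms appear in the proof and are suppressed in the displayed bound. They are needed: for $K=1$, $\delta=0$ and $N=2^T+1$, a matrix containing all $2^T$ binary rows has $P_e=1/N$, although $T<\log N$.

\subsection{Secrecy Capacity in SAGT}
Let $C_s$ be the supremum of $\liminf\frac1T\log\binom NK$ over reliable and secure sequences. If $K=N^{o(1)}$, then Theorem~\ref{thm:direct} applies for every $\varepsilon>0$, and $\log\binom NK=(1-o(1))K\log N$. In this range, under either notion of secrecy, the two theorems give
\[
 C_s=\min\{1,1-\delta+R_f\}.
\]

\section{Code Construction with a Single Seed\\ and a Proof for Theorem~\ref{thm:direct}}\label{sec:direct}
The seed has $a$ bits private to the mixer and $b$ bits supplied by the lab. Its total length should exceed the roughly $\delta T$ outcomes that Eve sees, while its private part should be short enough for the lab to decode. Put
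\[
 \eta=\frac{\rho\varepsilon}{2(1+\varepsilon)},\qquad
 a=\lceil(1-\rho+\eta)T\rceil,\qquad b=\lfloor R_fT\rfloor .
\]
Condition \eqref{eq:T} reads $K\log N\le(\rho-2\eta)T$, and $1-\rho+R_f\ge\delta$ by the definition of $\rho$. Therefore
\begin{equation}\label{eq:ab}
 a+K\log N\le(1-\eta)T+1,\qquad a+b\ge(\delta+\eta)T-1 .
\end{equation}

\subsubsection{Codebook Generation}
For each seed $u=(m,s)\in\{0,1\}^a\times\{0,1\}^b$, draw a binary $N\times T$ matrix $\mathbf X(u)$. All entries of all matrices are independent, and each equals $0$ with probability $q=2^{-1/K}$. These matrices form the public codebook $\cC$.

Let $y(u,w)\in\{0,1\}^T$ be the OR of the rows of $\mathbf X(u)$ indexed by the $K$-set $w$. Since $q^K=1/2$, for any $K$-sets $w$ and $w'$, equal or not,
\begin{equation}\label{eq:indep}
 u\ne u'\quad\Longrightarrow\quad y(u,w)\text{ and }y(u',w')\text{ are independent and uniform.}
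\end{equation}

\subsubsection{Key Generation and Testing}
The lab draws a uniform key $S\in\{0,1\}^b$ and sends it as $F_1$. It sends nothing else, so \eqref{eq:rate} holds. The mixer draws a uniform $M\in\{0,1\}^a$ and uses the matrix $\mathbf X(U)$, where $U=(M,S)$. Thus $Y^T=y(U,W)$, and $U$, $W$, $\cC$ are independent.

\subsubsection{Decoding at the Legitimate Receiver}
The lab outputs the first $K$-set $w$, in some fixed order, such that $y((m,S),w)=Y^T$ for some $m$. The true set always has this property.

\subsubsection{Reliability}
Let $P_e(\cC)$ be the error probability with codebook $\cC$.
\begin{lemma}\label{lem:rel}
$\mathbb E\,P_e(\cC)\le 2^{a-T}N^K+(1+N2^{-T/K})^K-1$.
\end{lemma}
\begin{proof}
Condition on $U=(m,s)$ and $W=w$. An error requires a pair $(m',w')$ with $w'\ne w$ and
\[
 y((m',s),w')=y((m,s),w).
\]
If $m'\ne m$, this equality has probability $2^{-T}$ by \eqref{eq:indep}. There are at most $2^aN^K$ such pairs.

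If $m'=m$, let $i=|w'\setminus w|\ge1$. A test is negative for $w$ and positive for $w'$ with probability $q^K(1-q^i)=(1-q^i)/2$, and the reverse has the same probability. So the two sets agree on one test with probability $q^i$, and on all tests with probability $2^{-iT/K}$. There are at most $\binom KiN^i$ such sets $w'$, and
\[
 \sum_{i=1}^K\binom KiN^i2^{-iT/K}=(1+N2^{-T/K})^K-1 .
\]
The union bound gives the lemma.
\end{proof}
By \eqref{eq:T} and $\rho\le1$, we have $N2^{-T/K}\le N^{-\varepsilon}$. Together with \eqref{eq:ab}, this gives
\begin{equation}\label{eq:err}
 \mathbb E\,P_e(\cC)\le2^{1-\eta T}+e^{KN^{-\varepsilon}}-1\longrightarrow0 .
\end{equation}

\subsubsection{Information Leakage at the Eavesdropper}
We first fix the set of tests that Eve sees.
\begin{lemma}\label{lem:leak}
For every $E\subseteq[T]$, we have $I(W;Y_E|\cC)\le\log(1+2^{|E|-a-b})$.
\end{lemma}
\begin{proof}
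Let $U'$ be a fresh uniform seed, and let $Y'=y(U',W)$. Given $(W,\cC)$, the vectors $Y_E$ and $Y'_E$ are independent with a common law $p(\cdot|W,\cC)$. By Jensen's inequality,
\[
 H(Y_E|W,\cC)=\mathbb E[-\log p(Y_E|W,\cC)]
 \ge-\log\mathbb E\,p(Y_E|W,\cC)=-\log P(Y_E=Y'_E).
\]
Since $H(Y_E|\cC)\le|E|$, it follows that
\begin{equation}\label{eq:coll}
 I(W;Y_E|\cC)\le\log\bigl(2^{|E|}P(Y_E=Y'_E)\bigr).
\end{equation}
The two seeds are equal with probability $2^{-a-b}$. If they differ, then $Y_E=Y'_E$ has probability $2^{-|E|}$ by \eqref{eq:indep}. Hence $P(Y_E=Y'_E)\le2^{-a-b}+2^{-|E|}$.
\end{proof}
If $|E|\le(\delta+\eta/2)T$, the bound in the lemma is at most $4\cdot2^{-\eta T/2}$, by \eqref{eq:ab} and $\log(1+x)\le2x$. For larger sets we use $I(W;Y_E|\cC)\le T$. Hoeffding's inequality \cite{hoeffding} states that a $\mathrm{Binomial}(n,\delta)$ variable exceeds $\delta n+x$, for $x>0$, with probability at most $e^{-2x^2/n}$. As $\cE$ is independent of $(W,\cC,Y^T)$, we obtain
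\begin{equation}\label{eq:leak}
 I(W;Z^T|\cC)=\sum_{E}P(\cE=E)\,I(W;Y_E|\cC)
 \le4\cdot2^{-\eta T/2}+Te^{-\eta^2T/2}\longrightarrow0 .
\end{equation}

By \eqref{eq:err} and \eqref{eq:leak}, the sum $P_e(c)+I(W;Z^T|\cC=c)$ tends to zero on average over the codebook $c$. For each $N$, fix a codebook for which the sum is at most its average. The resulting algorithms are reliable and strongly secure.

For batch processing, run the first batch with the algorithm for $R_f=0$ and $T_1$ tests. Run each later batch with the algorithm above and a fresh seed, sending its key during the preceding batch. That batch has at least $T$ tests, so it can carry the $b$ bits. With the codebooks fixed, the pairs (defective set, Eve's view) are independent across batches. The total leakage is therefore the sum of the $B$ leakages, and the error probability is at most the sum of the $B$ error probabilities. This proves Theorem~\ref{thm:direct}.\hfill$\square$

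\section{Converse (Necessity)}\label{sec:converse}
Consider any SAGT algorithm, and put $\Delta=H(W|Y^T,F^T)$. We bound $H(W)-\Delta$ in two ways.

First, the lab learns at most one bit per test. Indeed, $F_t$ is independent of $W$ given $(Y^{t-1},F^{t-1})$, so the chain rule gives
\[
 H(W)-\Delta=I(W;Y^T,F^T)=\sum_{t=1}^TI(W;Y_t|Y^{t-1},F^t)\le T .
\]
Second, Eve lacks only the erased outcomes and the feedback. We have $H(Y_t|Z_t)\le1-\delta$, since $Z_t$ reveals the bit $Y_t$ unless it is erased. Also $H(F^T)\le R_fT$ by \eqref{eq:rate}. Therefore
\[
 H(W)-I(W;Z^T)=H(W|Z^T)\le H(Y^T|Z^T)+H(F^T)+\Delta\le(1-\delta+R_f)T+\Delta .
\]
Together these give $H(W)-\Delta\le\rho T+I(W;Z^T)$. Now $H(W)=\log\binom NK$, and Fano's inequality states that $\Delta\le1+P_e\log\binom NK$. This proves \eqref{eq:conv}. For a reliable and weakly secure sequence, $P_e=o(1)$ and the right side of \eqref{eq:conv} is $(\rho+o(1))T$. This proves Theorem~\ref{thm:converse}.\hfill$\square$

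\section{Secure Test Design with Test-by-Test Feedback}\label{sec:paced}
The main theorem is now proved. In Section~\ref{sec:direct}, the key arrives before the tests that it protects, as both \eqref{eq:rate} and batch processing permit. A variant in \cite{sagt} works on one batch and lets feedback bits select pools as they arrive. We obtain such a variant by arranging our matrices as a random tree code.

\begin{theorem}\label{thm:paced}
Under the hypotheses of Theorem~\ref{thm:direct}, reliability and strong secrecy are achievable on a single batch of $T$ tests even if, for each $t$, only $\lfloor R_f(t-1)\rfloor$ feedback bits reach the mixer before test $t$.
\end{theorem}
\begin{proof}
Keep $\eta$ and $a$, take $b=\lfloor R_f(T-1)\rfloor$, and send the bits of $S$ in order. At test $t$, the mixer knows the first $\ell_t$ bits of $U=(M,S)$, where
\[
 \ell_t=a+\lfloor R_f(t-1)\rfloor\ge(1-\rho+R_f)t+\eta T-2\ge\delta t+\eta T-2 .
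\]
For each $t$ and each string $v\in\{0,1\}^{\ell_t}$, draw an independent column with the same entry distribution as before. Let column $t$ of $\mathbf X(u)$ be the one indexed by $t$ and the first $\ell_t$ bits of $u$. Each matrix still has independent entries, and matrices with different values of $m$ are still independent. Lemma~\ref{lem:rel} uses nothing more, so \eqref{eq:err} holds.

Inequality \eqref{eq:coll} holds for any distribution of the codebook. Fix $E$ and put $n_t=|E\cap[t]|$, with $n_0=0$. The seeds $U$ and $U'$ have the same $\ell_t$-bit prefix exactly for $t\le\tau$, for some random $\tau\in\{0,\dots,T\}$. For $t\ge1$ we have $P(\tau=t)\le2^{-\ell_t}$. Given $\tau=t$, the two outcome vectors agree up to test $t$ and are independent and uniform afterwards. So $Y_E=Y'_E$ has conditional probability $2^{n_t-|E|}$, and \eqref{eq:coll} gives
\[
 I(W;Y_E|\cC)\le\log\Bigl(1+\sum_{t=1}^T2^{n_t-\ell_t}\Bigr).
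\]
By Hoeffding's inequality and a union bound, the set $\cE$ satisfies $n_t\le\delta t+\eta T/2$ for all $t$, except with probability at most $Te^{-\eta^2T/2}$. Averaging as in \eqref{eq:leak},
\[
 I(W;Z^T|\cC)\le8T\,2^{-\eta T/2}+T^2e^{-\eta^2T/2}\longrightarrow0 .
\]
We then fix a codebook as in Section~\ref{sec:direct}.
\end{proof}

\section{Conclusions}\label{sec:conc}
For $K=N^{o(1)}$, the SAGT capacity $\min\{1,1-\delta+R_f\}$ follows from two collision estimates and two entropy bounds, under weak or strong secrecy. In particular, the capacity can be reached without secret sharing. The item-by-item construction of \cite{sagt} keeps a practical advantage: it stores about $2^{\delta T/K}$ rows per item, while ours stores $2^{a+b}$. Our codebook has polynomial size when $K=O(1)$ and $T=O(\log N)$, but our decoder is an exhaustive search, and we make no claim about its efficiency.

\begin{thebibliography}{99}
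\bibitem{dorfman} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol. 14, no. 4, pp. 436--440, 1943.

\bibitem{malyutov} M. B. Malyutov, ``The separating property of random matrices,'' \emph{Math. Notes}, vol. 23, 1978.

\bibitem{sebo} A. Seb\H{o}, ``On two random search problems,'' \emph{J. Statist. Plann. Inference}, vol. 11, 1985.

\bibitem{sgt} A. Cohen, A. Cohen, and O. Gurewitz, ``Secure group testing,'' arXiv:1607.04849 (earlier version with S. Jaggi).

\bibitem{sagt} A. Cohen, A. Cohen, and O. Gurewitz, ``Secure adaptive group testing,'' arXiv:1801.04735 (earlier version with S. Jaggi in \emph{Proc. IEEE ISIT}, 2018).

\bibitem{afjk} E. Ardestanizadeh, M. Franceschetti, T. Javidi, and Y.-H. Kim, ``Wiretap channel with secure rate-limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 12, 2009.

\bibitem{atia} G. K. Atia and V. Saligrama, ``Boolean compressed sensing and noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 3, pp. 1880--1901, 2012.

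\bibitem{aldridge} M. Aldridge, ``Adaptive group testing as channel coding with feedback,'' in \emph{Proc. IEEE ISIT}, 2012, pp. 1832--1836.

\bibitem{bja} L. Baldassini, O. Johnson, and M. Aldridge, ``The capacity of adaptive group testing,'' in \emph{Proc. IEEE ISIT}, 2013; arXiv:1301.7023.

\bibitem{abg} M. Aldridge, L. Baldassini, and K. Gunderson, ``Almost separable matrices,'' arXiv:1410.1826.

\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, no. 8, 1975.

\bibitem{hayashi} M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 4, 2006.

\bibitem{bbcm} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 6, 1995.

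\bibitem{shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, no. 4, 1949.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, no. 301, 1963.
\end{thebibliography}
\end{document}
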